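# The Oracle Complexity of Minimum Discriminating Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting a training sample for distribution shift by minimum discriminating information requires the I-projection of the empirical distribution onto a set of moment constraints. Sutter, Krause and Kuhn compute this projection to accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ passes over the data, and accelerated composite methods need $O(\varepsilon^{-1/2})$. We show that the optimal dimension-free number is $(\kappa^2/\varepsilon)^{1/3}$ up to logarithmic factors, where $\kappa$ is the condition number supplied by a Slater point. The lower bound holds for randomized algorithms that may multiply the data matrix by arbitrary vectors from either side. The upper bound is deterministic, covers every compact convex moment set, and uses only values and gradients of the log-partition function. For equality constraints and small $\varepsilon$, a parameter-free method matches the lower bound up to a constant.

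## 1 Introduction

Training data often misrepresent the population on which a model will be used, while some population averages are known. The principle of minimum discriminating information then reweights the data as little as possible, in relative entropy, to agree with these averages. Sutter, Krause and Kuhn [1] build a distributionally robust learning method on this I-projection. Their Theorem 5.1 computes the weights in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations, each of which reads the whole sample to evaluate the gradient of a log-partition function.

We ask how far this count can be reduced. The log-partition function is smooth and convex, so the classical theory suggests $\varepsilon^{-1/2}$ as the answer [2]. Its Hessian, however, is a covariance matrix of bounded trace, so only a few directions are strongly curved at any point. These directions move with the weights. We show that an algorithm can keep their total movement small enough to track them, and that the resulting rate is optimal.

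**Contributions.**

- We prove a *lower bound* of order $\min\{d,(\kappa^2/\varepsilon)^{1/3}\}$ for $d$ features, under the Slater assumption and the accuracy criterion of [1].
- We give an *algorithm* that attains $(\kappa^2/\varepsilon)^{1/3}$ up to logarithms, with the same access to the data as in [1]. The bound is independent of the dimension and the sample size.
- For *equality constraints* and small $\varepsilon$, we determine the matrix-vector complexity up to a constant.

All proofs appear in Section 6.

## 2 Related work

The algorithm of [1] applies double smoothing [3] as in [4]. Accelerated composite methods improve its rate to $O(\kappa/\sqrt\varepsilon)$ [5, 6], and this exponent is optimal for general strongly convex problems with linear constraints [7]. The ellipsoid method [8] and recent quasi-Newton methods [9, 10] can be faster, with bounds that depend on the dimension. Liu et al. [11] obtain the exponent $1/3$ for *quadratics* with bounded Hessian trace, together with a lower bound for gradient queries. For non-quadratic functions with bounded trace and Lipschitz Hessian, they obtain $\varepsilon^{-3/7}$.

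The closest work is that of Karmarkar, O'Carroll and Sidford [12]. They solve matrix games over a ball and a simplex to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products, matching a deterministic lower bound of Kornowski and Shamir [13]. At the feasibility tolerance required here, that rate reads $(\kappa/\varepsilon)^{2/3}$. Our general algorithm follows their design in three respects: a query either makes progress or improves a model, bisection finds a stable subproblem, and several earlier iterates control the drift of the model. Their method learns the data matrix itself, which our weaker oracle does not expose. We learn the Hessian instead, and control its drift by midpoint tests.

We also use accelerated proximal steps [14], local stability of the Hessian [15, 16], the trace and log-determinant potential of Byrd and Nocedal [17], and Rademacher–Menshov chaining in its variational form [18]. Our method for equality constraints is the greedy first-order method [19] with residual smoothing [20]; only its analysis is new. The lower bound adapts an observation of Braverman et al. [21]: the unexplored part of a random matrix controls its smallest singular value.

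## 3 Problem statement and motivating examples

Let $\psi_1,\dots,\psi_N\in\mathbb R^d$ be the features of the training samples, and let $\Psi$ be the matrix with these rows. Norms are Euclidean unless indicated, and $\|\psi_i\|\le\alpha$. (In [1], $\alpha$ is defined by the maximum norm but is used to bound a Euclidean norm.) Given a compact convex set $E\subset\mathbb R^d$, the weights of the I-projection solve

$$\mathsf D^\star=\min_{q\in\mathcal P_N}\{\mathsf D(q):\Psi^\top q\in E\},\qquad \mathsf D(q)=\sum_i q_i\log(Nq_i),\tag{3.1}$$

where $\mathcal P_N$ is the probability simplex. With $\sigma_E$ the support function of $E$, define

$$F(z)=\log\Big(\frac1N\sum_i e^{z^\top\psi_i}\Big),\qquad q_i(z)=\frac1Ne^{z^\top\psi_i-F(z)},\qquad \Phi_\mu(z)=F(z)+\sigma_E(-z)+\frac\mu2\|z\|^2 .$$

The dual of (3.1) minimizes $\Phi_0$. Note that $\nabla F(z)=\Psi^\top q(z)$ and $\mathsf D(q(z))=z^\top\nabla F(z)-F(z)$.

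**Definition 3.1 (Conditioning and accuracy).** Let $\kappa\ge2$ and $\varepsilon\in(0,1]$. An instance is *$\kappa$-conditioned* if $\Phi_0$ has a minimizer $z^\star$ with $\alpha\|z^\star\|\le\kappa$. An *$\varepsilon$-solution* is a vector $q\in\mathcal P_N$ with

$$|\mathsf D(q)-\mathsf D^\star|\le\varepsilon,\qquad \operatorname{dist}(\Psi^\top q,E)\le\alpha\varepsilon/\kappa .$$

**Assumption 3.1 (Slater point).** There is $q^\circ\in\mathcal P_N$ with $\mathsf D(q^\circ)\le C$ such that $E$ contains the ball of radius $\delta>0$ around $\Psi^\top q^\circ$.

**Proposition 3.1 (Standard duality facts).**

(i) Under Assumption 3.1, $\Phi_0$ has a minimizer of norm at most $C/\delta$.

(ii) If $z^\star$ minimizes $\Phi_0$, then $q(z^\star)$ solves (3.1), $\Phi_0(z^\star)=-\mathsf D^\star$, and

$$\mathsf D(q)\ge\mathsf D^\star-\|z^\star\|\operatorname{dist}(\Psi^\top q,E)\qquad\forall q\in\mathcal P_N.\tag{3.2}$$

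Moreover, $z^\star$ remains a minimizer if $E$ is intersected with the ball of radius $\alpha$ around the origin.

Under Assumption 3.1 we take $\kappa=\alpha C/\delta$, enlarging $C$ if this is below 2. The feasibility tolerance is then $\varepsilon\delta/C$, and Definition 3.1 agrees up to constants with the guarantee of [1, Theorem 5.1].

**Definition 3.2 (Oracles).** A *Gibbs query* at $z$ returns $F(z)$ and $\nabla F(z)$. A *matrix-vector query* returns $\Psi z$ or $\Psi^\top y$ for a vector of the algorithm's choice. Algorithms know $N,d,E$ and the parameters above, work in exact real arithmetic, and are charged only for queries.

One Gibbs query can be simulated by two matrix-vector queries.

**Example 3.1 (Reweighting remote records).** Suppose a hospital keeps its patient records and releases only exponentially weighted sums. Each round of communication is then a Gibbs query. The algorithm of [1] runs in this model: its gradient formula depends on the data only through the ratio $\nabla F(-z)$, whose denominator is $Ne^{F(-z)}$.

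**Example 3.2 (Moving curvature).** Let $\psi_i$ be the indicator vector of one of $d\ge2$ equally represented groups. Every Hessian of $F$ has trace at most 1. Yet each diagonal entry equals $1/4$ at some point of norm $\log(d-1)$, where that group has weight $1/2$. A fixed matrix dominating these Hessians has trace at least $d/4$. Dimension-free results for quadratics therefore do not transfer through a fixed curvature bound.

**Main results.** Write $\Lambda=\log(\kappa/\varepsilon)$. All implied constants are absolute.

1. *Lower bound.* In the worst case, $\Omega(\min\{d,(\kappa^2/\varepsilon)^{1/3}\})$ matrix-vector queries are necessary.
2. *Equality constraints.* If $E$ is a point, $O((\kappa^2/\varepsilon)^{1/3}+\kappa^{2/3}\Lambda^{5/3})$ matrix-vector queries suffice.
3. *General constraints.* For every $E$, $O((\kappa^2/\varepsilon)^{1/3}\Lambda^4)$ Gibbs queries suffice.

## 4 Lower bounds

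The obstruction is a linear system with a square Gaussian matrix. Let $e_1$ be the first coordinate vector.

**Proposition 4.1 (Gaussian systems).** Let $A$ be an $n\times n$ matrix of independent standard normal entries, with $n\ge4$. Suppose a randomized algorithm makes at most $n/2-1$ products with $A$ or $A^\top$ and returns a vector $u$ in a fixed bounded set. Then

$$\mathbb P\big(\|A^\top u-e_1\|\le\zeta/\sqrt n\big)\le2\zeta\qquad\forall\zeta>0.$$

We encode this system as a moment constraint by taking the rows of $A$ and their negatives as features. One additional feature then replaces the equality constraint by a narrow cone with a Slater point.

**Theorem 4.1 (Lower bound).** Fix $d$, $\alpha$, $\varepsilon\in(0,1]$ and one of the following classes:

(i) the $\kappa$-conditioned instances in which $E$ is a point;

(ii) the instances satisfying Assumption 3.1, where $C\ge3$, $\delta\le\alpha/8$ and $\kappa=\alpha C/\delta$.

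Any randomized algorithm that returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of the class needs, in the worst case, at least

$$\tfrac12\min\big\{d,\;10^{-3}(\kappa^2/\varepsilon)^{1/3}\big\}-2$$

matrix-vector queries.

The algorithm may return arbitrary weights, and no span restriction is placed on its queries. In particular, no choice of smoothing, momentum or preconditioning can reduce the iteration count of [1] below this order.

## 5 Efficient computation

From now on we rescale the features and $E$ so that $\alpha=1$. Both algorithms rest on one observation: if a sequence of weights moves little on every dyadic time scale, then it has a constant-factor approximation of small total variation. Write $\mathsf h^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$.

**Proposition 5.1 (Slowly changing weights).** Let $q^0,\dots,q^m\in\mathcal P_N$ be positive, with $m\ge1$, and let $\ell=1+\lfloor\log_2m\rfloor$. Suppose that

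$$\sum_{1\le a\le m/2^j}\mathsf h^2\big(q^{(a-1)2^j},q^{a2^j}\big)\le\Delta\qquad\forall j\ge0 .$$

Then there are vectors $\tilde q^k$ with $\tilde q^0=q^0$ and $q^k/2\le\tilde q^k\le2q^k$ such that $\sum_{k=1}^m\|\tilde q^k-\tilde q^{k-1}\|_1\le12\ell^2\Delta$.

**Equality constraints.** Let $E=\{b\}$. Once $\Psi$ is known on a subspace, minimizing $\Phi_0$ over that subspace requires no queries.

> **Algorithm 1.** Set $\mathcal Z_0=\{0\}$. For $k\ge0$:
>
> **Step 1.** Choose $z_k\in\arg\min_{\mathcal Z_k}\Phi_0$.
>
> **Step 2.** Compute $g_k=\Psi^\top q(z_k)-b$. If $g_k=0$, return the exact solution $q(z_k)$.
>
> **Step 3.** Compute $\Psi g_k$ and set $\mathcal Z_{k+1}=\mathcal Z_k+\mathbb Rg_k$.
>
> The output after $k$ iterations is the average $\hat q^k$ of the vectors $q(z_j)$, $j<k$, with weights proportional to $\|g_j\|^{-2}$.

**Theorem 5.1 (Equality constraints).** On a $\kappa$-conditioned instance with $E=\{b\}$, Algorithm 1 gives an $\varepsilon$-solution after $O((\kappa^2/\varepsilon)^{1/3}+\kappa^{2/3}\Lambda^{5/3})$ matrix-vector queries.

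**General constraints.** By Proposition 3.1 we may assume that $E$ lies in the unit ball, so $\sigma_E$ is 1-Lipschitz. The method works in rounds. A round receives $\mu$, $\Delta$ and a point $x$ with $\Phi_\mu(x)-\min\Phi_\mu\le\Delta$, and reduces this bound to $\Delta/4$. Its parameters are

$$\bar t=\Big(\frac{\mu}{1+\Delta}\Big)^{1/3},\quad \lambda=\frac{\mu}{\bar t^2}=\bar t(1+\Delta),\quad \gamma=\frac{\bar t\Delta}{32},\quad \nu=\frac{\mu\gamma}{18\kappa},\quad K=\Big\lceil\frac{2\Delta}{\gamma}\Big\rceil .$$

Let $\phi=\Phi_\mu-F$, which is known, and let $V(x,p)=F(x)-F(p)-\nabla F(p)^\top(x-p)$. For a state $(x,v)$ and $t\in(0,\bar t]$, put

$$y_t=\frac{x+tv}{1+t},\qquad w_t(p)=p+\frac{p-x}{t}=v+\frac{1+t}{t}(p-y_t).$$

The proximal objective $S_t$ and the progress measure $G_t$ are

$$S_t(p)=F(p)+\frac{t\,\phi(w_t(p))+\frac\mu2\|w_t(p)-v\|^2}{1+t},\qquad G_t(p)=V(x,p)+\frac\mu2\|w_t(p)-v\|^2 .$$

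> **Algorithm 2 (One round).** Set $v=x$, $B=\lambda I$ and $k=0$. Repeat the following $K$ times, and then return $x$.
>
> **Step 1.** If $k\ge1$, examine the midpoints $x'=(x+x_{k-2^j})/2$ for all $j\ge0$ such that $2^j$ divides $k$. If one satisfies $\Phi_\mu(x')\le\Phi_\mu(x)-\gamma$, set $x=x'$ and skip Steps 2 and 3.
>
> **Step 2.** Record the checkpoint $x_k=x$. Call Solve$(\bar t)$, and accept its point if it returns one. Otherwise bisect $[0,\bar t]$, calling Solve$(t)$ at each midpoint $t$. Keep the left half if the call fails. Keep the right half if it returns $p$ with $G_t(p)<2\gamma$. Accept in the remaining case.
>
> **Step 3.** For the accepted $t$ and $p$, replace $(x,v)$ by $(p,w_t(p))$ and increase $k$ by one.

The subroutine is a proximal gradient method in the norm $\|u\|_B=(u^\top Bu)^{1/2}$. The matrix $B$ is kept between calls. Let $\beta=1312$, and let $J$ be the least integer with $(\lambda+4)\beta^3(1-\beta^{-4})^{J/2}\le\nu$.

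> **Solve$(t)$.** Put $f(p)=F(p)+\frac\lambda2\|p-y_t\|^2$ and $p^0=y_t$. For $j=0,\dots,J-1$, compute
>
> $$p^{j+1}=\arg\min_{\|p-y_t\|\le1}\ \nabla f(p^j)^\top p+(S_t-f)(p)+\frac{\beta^3}2\|p-p^j\|_B^2,$$
>
> and apply Test to $u_j=p^{j+1}-p^j$ and to $u_j'=B^{-1}(\nabla f(p^{j+1})-\nabla f(p^j))$. Restart the call whenever a test updates $B$. Finally put $\rho=B(u'_{J-1}-\beta^3u_{J-1})$. Return $p^J$ if $\|\rho\|\le\nu$ and $\|p^J-y_t\|<1$, and fail otherwise.
>
> **Test$(u)$.** If $u\neq0$, measure the curvature at the current checkpoint $x$:
>
> $$\chi=3\|u\|\,u^\top\Big[\nabla F\Big(x+\frac{u}{3\|u\|}\Big)-\nabla F(x)\Big]+\lambda\|u\|^2 .$$
>
> Put $s=-\frac12$ if $\chi>16\|u\|_B^2$, and $s=1$ if $\chi<\|u\|_B^2/16$. In these two cases, replace $B^{-1}$ by $B^{-1}+s\,uu^\top/\|u\|_B^2$ and then clip the eigenvalues of $B$ to $[\lambda,\lambda+4]$.

The function $S_t-f$ does not involve the data. It is convex because $\mu/t^2\ge\lambda$.

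**Proposition 5.2 (Cost of a round).** Consider a $\kappa$-conditioned instance. Suppose that $\varepsilon/(4\kappa^2)\le\mu\le1$, that $\mu\varepsilon^2/(32\kappa^2)\le\Delta\le4\mu\kappa^2$, and that the input satisfies $\Phi_\mu(x)-\min\Phi_\mu\le\Delta$. Then Algorithm 2 returns a point with gap at most $\Delta/4$ after $O(\Lambda^3/\bar t)$ Gibbs queries.

**Theorem 5.2 (General constraints).** There is a deterministic algorithm that, on every $\kappa$-conditioned instance, makes $O((\kappa^2/\varepsilon)^{1/3}\Lambda^4)$ Gibbs queries and returns $z$ such that $q(z)$ is an $\varepsilon$-solution.

Since $d$ matrix-vector queries reveal $\Psi$, Theorem 4.1 is tight up to $O(\Lambda^4)$ in every dimension. For equality constraints it is tight up to a constant whenever $\varepsilon\Lambda^5\le1$. In the parameters of [1], and in the range of Theorem 4.1(ii), the optimal dimension-free number of passes is

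$$\widetilde\Theta\bigg(\Big(\frac{\alpha^2C^2}{\delta^2\varepsilon}\Big)^{1/3}\bigg).$$

**Remark 5.1 (Scope).** These bounds count accesses to the data. Between queries, Algorithm 2 updates $d\times d$ matrices and solves convex programs involving $E$. This work does not depend on $N$, but it exceeds the single projection per iteration used in [1], and we claim no improvement in running time. The constants are not optimized. The lower bound is a worst case over $E$, and particular sets may be easier.

## 6 Appendix

### 6.1 Proofs of Section 3

**Proof of Proposition 3.1.** Nonnegativity of the relative entropy of $q$ with respect to $q(z)$ gives

$$\mathsf D(q)\ge z^\top\Psi^\top q-F(z)\ge-\Phi_0(z)-\|z\|\operatorname{dist}(\Psi^\top q,E).\tag{6.1}$$

For (i), use the first inequality with $q=q^\circ$, together with $\sigma_E(-z)\ge-z^\top\Psi^\top q^\circ+\delta\|z\|$. This gives $\Phi_0(z)\ge\delta\|z\|-C$, while $\Phi_0(0)=0$.

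For (ii), $z^\star$ minimizes $\Phi_0$ exactly when $\nabla F(z^\star)$ belongs to $E$ and minimizes $m\mapsto z^{\star\top}m$ there. Hence $q(z^\star)$ is feasible and $\mathsf D(q(z^\star))=-\Phi_0(z^\star)$. Optimality and (3.2) follow from (6.1). The optimality condition survives the intersection because $\|\nabla F(z^\star)\|\le\alpha$. ∎

### 6.2 Proofs of Section 4

We use two published facts about an $m\times m$ standard Gaussian matrix $A_m$. Edelman's exact density of the smallest eigenvalue of $A_m^\top A_m$ [22] gives

$$\lim_{s\downarrow0}\frac{\mathbb P(\sigma_{\min}(A_m)\le s)}{s}=\sqrt2\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}\in\big[\sqrt{m/2},\sqrt m\,\big].\tag{6.2}$$

By [23], $\mathbb P(\|A_m^{-1}\|\ge a\sqrt m)\le2.35/a$ for all $a>0$.

**Proof of Proposition 4.1.** Fix the random seed and suppose $\|u\|\le M$. Append the query $A^\top u$, so that there are at most $n/2$ queries and the event $\mathcal S=\{\|A^\top u-e_1\|\le\zeta/\sqrt n\}$ is determined by the transcript.

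Let $\mathcal V$ be the span of the vectors multiplied by $A$. Extend the transcript by multiplying a basis of $A\mathcal V$ by $A^\top$, and let $\mathcal U$ be the span of all vectors multiplied by $A^\top$. Then $A\mathcal V\subset\mathcal U$ and $\dim\mathcal U\le n/2$.

Conditionally on the extended transcript, the block $A'=P_{\mathcal U^\perp}A|_{\mathcal V^\perp}$ is standard Gaussian, where $P$ denotes orthogonal projection. This follows by induction: each query reveals an orthogonal projection of the remaining Gaussian block, chosen from the past, and the complementary projection is independent of it.

Almost surely $A$ is invertible. Define

$$\mathcal Y=\mathcal U\cap(A\mathcal V)^\perp,\qquad \mathcal X=\mathcal V^\perp\cap(A^\top\mathcal Y)^\perp .$$

Both spaces are determined by the transcript. Since $\dim\mathcal Y=\dim\mathcal U-\dim\mathcal V$ and $A^\top\mathcal Y\perp\mathcal V$, we have $\dim\mathcal X=\dim\mathcal U^\perp\ge n/2$.

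For $x\in\mathcal X$ we have $Ax\perp\mathcal Y$, so $Ax=A'x+Av$ for some $v\in\mathcal V$. Thus $A(x-v)=A'x$ and $\|x-v\|\ge\|x\|$. It follows that $\sigma_{\min}(A)\le\sigma_{\min}(A'|_{\mathcal X})$. As $A'|_{\mathcal X}$ is conditionally a square Gaussian matrix,

$$\mathbb P(\mathcal S,\ \sigma_{\min}(A)\le s)\ge\mathbb P(\mathcal S)\min_{n/2\le m\le n}\mathbb P(\sigma_{\min}(A_m)\le s).\tag{6.3}$$

For an upper bound on the same probability, let $\xi$ be a unit right singular vector for $\sigma_{\min}(A)$, with a random sign. By orthogonal invariance, $\xi$ is uniform on the sphere and independent of $\sigma_{\min}(A)$. The density of $\xi_1$ is at most $\sqrt{n/(2\pi)}$, so $\mathbb P(|\xi_1|\le a)\le a\sqrt n$. On the event in (6.3),

$$|\xi_1|\le\|A^\top u-e_1\|+|u^\top A\xi|\le\zeta/\sqrt n+Ms .$$

The left side of (6.3) is therefore at most $(\zeta+Ms\sqrt n)\,\mathbb P(\sigma_{\min}(A)\le s)$. Divide by $s$ and let $s\downarrow0$. By (6.2), $\mathbb P(\mathcal S)\sqrt{n/4}\le\zeta\sqrt n$. ∎

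**Proof of Theorem 4.1.** Rescale so that $\alpha=1$, and put

$$n=\min\big\{d-1,\lfloor10^{-3}(\kappa^2/\varepsilon)^{1/3}\rfloor\big\}.$$

The claim is vacuous if $n\le3$. Otherwise it suffices to rule out algorithms with at most $n/2-1$ queries. Put

$$\tau=\min\Big\{\frac{\kappa}{10^6n^2},\frac1{100\sqrt n}\Big\},\qquad b=\frac{\tau e_1}{4\sqrt n}.$$

Vectors in $\mathbb R^n$ are padded with zeros where needed. Let $A$ be an $n\times n$ standard Gaussian matrix with rows $a_i$, and let $\mathcal G$ be the event

$$\max_i\|a_i\|^2\le12n,\qquad \|A^{-\top}e_1\|\le50,\qquad\|A^{-1}\|\le50\sqrt n .$$

The first condition fails with probability at most $ne^{-4n}$, by Chernoff's bound. The second fails with probability at most $1/50$, because $1/\|A^{-\top}e_1\|$ is the distance of the first column from the span of the others, and hence the modulus of a standard normal variable. Together with [23], this gives $\mathbb P(\mathcal G)\ge0.9$.

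*Instance for (i).* Take the $2n$ features $\pm a_i/(4\sqrt n)$ and $E=\{b\}$. For weights $q$, put

$$u_i=q_{i,+}-q_{i,-},\qquad \varrho=\|\Psi^\top q-b\|=\frac{\|A^\top u-\tau e_1\|}{4\sqrt n}.$$

On $\mathcal G$, the vector $u^\star=\tau A^{-\top}e_1$ satisfies $n\|u^\star\|^2\le1/4$. The equation

$$Z=\frac1n\sum_i\sqrt{1+(nZu_i^\star)^2}$$

has a solution $Z\in[1,2]$, since its right side is at least 1 at $Z=1$ and at most $\sqrt2$ at $Z=2$. Put $s_i=\operatorname{arsinh}(nZu^\star_i)$ and $z^\star=4\sqrt nA^{-1}s$. Then $F(z^\star)=\log Z$, and $q_{i,+}(z^\star)-q_{i,-}(z^\star)=u_i^\star$. Hence $\nabla F(z^\star)=b$, so $z^\star$ minimizes $\Phi_0$.

Write $\mathsf D_1^\star$ for the optimal value of this instance. From $\|s\|\le2n\|u^\star\|$ we obtain

$$\|z^\star\|\le2\cdot10^4n^2\tau\le\kappa/50,\qquad \mathsf D^\star_1=s^\top u^\star-\log Z\le1/2 .\tag{6.4}$$

Thus on $\mathcal G$ the instance belongs to class (i), and every $\varepsilon$-solution has $\varrho\le\varepsilon/\kappa$.

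*Instance for (ii).* Let $L=\lfloor e^{C-1/2}\rfloor$. Take the $2nL$ features

$$\psi_{l,i,\pm}=\Big(\tfrac12\mathbf 1_{l=1},\ \pm\frac{a_i}{4\sqrt n}\Big),\qquad l\le L,\ i\le n,$$

which have norm at most 1 on $\mathcal G$, and the set

$$E=\big\{(m_0,m)\in\mathbb R\times\mathbb R^{d-1}:\|m-b\|\le8\delta(m_0-\tfrac14),\ m_0\le1\big\}.$$

Placing the optimal weights of instance (i) on the block $l=1$ gives mean $(\frac12,b)$ and relative entropy at most $\log L+\frac12\le C$. Since $\delta\le1/8$, the ball of radius $\delta$ around this mean lies in $E$. So Assumption 3.1 holds on $\mathcal G$.

For weights $q$, let $\pi$ be the mass of the block $l=1$. Define $u$ and $\varrho$ from the marginal of $q$ on the pairs $(i,\pm)$. Let $\varphi(\pi)$ be the relative entropy of Bernoulli$(\pi)$ with respect to Bernoulli$(1/L)$. Relative entropy with respect to a product measure is superadditive, so (3.2) and (6.4) give

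$$\mathsf D(q)\ge\varphi(\pi)+\mathsf D_1^\star-\kappa\varrho/50 .$$

Product weights with mean $(\frac14,b)$ show that $\mathsf D^\star\le\varphi(\frac12)+\mathsf D_1^\star$. Moreover, $\varphi$ is convex and $\varphi'(\frac12)=\log(L-1)\in[C/2,C]$.

Now let $q$ be an $\varepsilon$-solution. The function defining the cone is 2-Lipschitz, so $\varrho\le4\delta(\pi-\frac12)+2\varepsilon/\kappa$. Therefore

$$\varepsilon\ge\mathsf D(q)-\mathsf D^\star\ge\varphi'(\tfrac12)\,\frac{\varrho-2\varepsilon/\kappa}{4\delta}-\frac{\kappa\varrho}{50}\ge\frac{\kappa\varrho}{10}-\frac\varepsilon2 ,$$

and hence $\varrho\le15\varepsilon/\kappa$.

*Conclusion.* In both cases $N$ and $E$ do not depend on $A$, and each query can be answered with one product with $A$ or $A^\top$. Outside $\mathcal G$, stop the algorithm at its query budget and use arbitrary weights if it has returned none. With probability at least $0.9\cdot\frac23=0.6$, the algorithm yields $u$ with $\|A^\top(u/\tau)-e_1\|\le\zeta/\sqrt n$, where

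$$\zeta=\frac{60n\varepsilon}{\kappa\tau}=\max\Big\{\frac{6\cdot10^7n^3\varepsilon}{\kappa^2},\frac{6000\,n^{3/2}\varepsilon}{\kappa}\Big\}\le0.2 .$$

Since $\|u/\tau\|\le1/\tau$, Proposition 4.1 bounds this probability by $0.4$, a contradiction. ∎

### 6.3 Proofs and auxiliary results for Section 5

For a nonnegative vector $q$, put $\Sigma(q)=\frac12\sum_{i,j}q_iq_j(\psi_i-\psi_j)(\psi_i-\psi_j)^\top$. The Hessian $H(z)=\nabla^2F(z)=\Sigma(q(z))$ is the covariance matrix of the features under $q(z)$. In particular, $\operatorname{tr}H(z)\le1$. We abbreviate $\mathsf h(q(x),q(z))$ to $\mathsf h(x,z)$.

**Lemma 6.1 (Stability of the Hessian).** For all $x$ and $z$:

(a) $H(x)\preceq e^{2\|x-z\|}H(z)$;

(b) $H(x)\preceq2H(z)+8\mathsf h^2(x,z)I$;

(c) $\mathsf h^2(x,z)\le F(x)+F(z)-2F(\frac{x+z}2)\le V(x,z)$.

**Proof.** For a unit vector $u$ and $c=u^\top\nabla F(z)$, we have $u^\top H(x)u\le\sum_iq_i(x)(u^\top\psi_i-c)^2$ and $|u^\top\psi_i-c|\le2$. Part (a) follows from $q_i(x)\le e^{2\|x-z\|}q_i(z)$. Part (b) follows from $q_i(x)\le2q_i(z)+2(\sqrt{q_i(x)}-\sqrt{q_i(z)})^2$.

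If $a$ denotes the middle expression in (c), then $\sum_i\sqrt{q_i(x)q_i(z)}=e^{-a/2}$, so $\mathsf h^2(x,z)=2-2e^{-a/2}\le a$. The tangent inequality for $F$ at $z$ gives $a\le V(x,z)$. ∎

**Proof of Proposition 5.1.** Keep $\tilde q_i^k=\tilde q_i^{k-1}$ if $q_i^k/\tilde q_i^{k-1}\in[\frac12,2]$, and otherwise reset $\tilde q_i^k=q_i^k$. Count time 0 as a reset. Positive numbers whose ratio is at least 2 satisfy $|a-b|\le6(\sqrt a-\sqrt b)^2$.

Fix $i$. The interval between two consecutive resets is a union of at most $2\ell$ nonoverlapping dyadic intervals $[(a-1)2^j,a2^j]$. No dyadic interval is used for two different resets. By Cauchy–Schwarz,

$$\sum_k|\tilde q_i^k-\tilde q_i^{k-1}|\le12\ell\sum_{[k,k']\text{ dyadic}}\Big(\sqrt{q_i^k}-\sqrt{q_i^{k'}}\Big)^2 .$$

Sum over $i$. Each of the $\ell$ levels contributes at most $\Delta$ to the sum over intervals. ∎

**Proof of Theorem 5.1.** The point $b=\nabla F(z^\star)$ is a convex combination of the features with positive coefficients, so $\Phi_0$ attains its minimum on every subspace. Since $g_k\perp\mathcal Z_k$, the gradients $g_k$ are mutually orthogonal. With $\Delta_k=\Phi_0(z_k)-\Phi_0(z^\star)$, the same orthogonality gives

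$$\mathsf D(q(z_k))=\mathsf D^\star-\Delta_k,\qquad \mathsf h^2(z_j,z_k)\le V(z_j,z_k)=\Delta_j-\Delta_k\quad(j\le k).\tag{6.5}$$

The output has residual $r_k=\|\Psi^\top\hat q^k-b\|=(\sum_{j<k}\|g_j\|^{-2})^{-1/2}$. By (3.2) and convexity of $\mathsf D$,

$$\mathsf D^\star-\kappa r_k\le\mathsf D(\hat q^k)\le\mathsf D^\star-\Delta_k .$$

Hence $\Delta_k\le\kappa r_k$, and $\hat q^k$ is an $\varepsilon$-solution once $\kappa r_k\le\varepsilon$.

Suppose $\kappa r_s\le\Delta$, and consider the iterates $z_s,\dots,z_{s+T}$. By (6.5), their weights satisfy the hypothesis of Proposition 5.1 with $m=T$. Therefore $\bar q_i=\max_{s\le k\le s+T}q_i(z_k)$ satisfies $\sum_i\bar q_i\le2+24\ell^2\Delta$. Put $n_k=g_k/\|g_k\|$. For $s\le k<s+T$, Cauchy–Schwarz gives

$$\|g_k\|=n_k^\top(g_k-g_{k+1})=\sum_i\big(q_i(z_k)-q_i(z_{k+1})\big)n_k^\top\psi_i\le2\,\mathsf h(z_k,z_{k+1})\Big(\sum_i\bar q_i(n_k^\top\psi_i)^2\Big)^{1/2}.$$

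Bessel's inequality gives $\sum_k(n_k^\top\psi_i)^2\le1$. A second application of Cauchy–Schwarz then shows that the sum of these $T$ norms is at most $2\sqrt{\Delta(2+24\ell^2\Delta)}$. By convexity of $a\mapsto a^{-2}$,

$$\kappa r_{s+T}\le2\kappa T^{-3/2}\sqrt{\Delta(2+24\ell^2\Delta)} .$$

For $\Delta\ge\varepsilon$, this is at most $\Delta/2$ for some $T=O((\kappa^2/\Delta)^{1/3}+(\kappa\Lambda)^{2/3})$. Start from $\kappa r_1\le2\kappa$ and sum over the $O(\Lambda)$ halvings. Each iteration makes two queries. ∎

For Algorithm 2, let $z_\mu$ minimize $\Phi_\mu$. Comparing objective values with those at $z^\star$ shows that $\|z_\mu\|\le\kappa$. Define

$$\mathcal L(x,v)=\Phi_\mu(x)-\Phi_\mu(z_\mu)+\frac\mu2\|v-z_\mu\|^2 .$$

For the current state, let $p_t$ minimize $S_t$ and put $G(t)=G_t(p_t)$. The next four lemmas assume the hypotheses of Proposition 5.2.

**Lemma 6.2 (Progress).** If $\rho\in\partial S_t(p)$, then

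$$(1+t/2)\,\mathcal L(p,w_t(p))\le\mathcal L(x,v)-G_t(p)+\|\rho\|^2/\mu .$$

**Proof.** Write $w=w_t(p)$ and $z=z_\mu$. Then $(1+t)p=x+tw$, and $\rho=\nabla F(p)+s+\frac\mu t(w-v)$ for some $s\in\partial\phi(w)$. Convexity of $F$ and strong convexity of $\phi$ give

$$F(x)+tF(z)\ge(1+t)F(p)+V(x,p)+t\nabla F(p)^\top(z-w),$$

$$\phi(x)+t\phi(z)\ge(1+t)\phi(p)+ts^\top(z-w)+\tfrac{t\mu}2\|z-w\|^2 .$$

Add these and use $2(v-w)^\top(z-w)=\|v-w\|^2+\|z-w\|^2-\|v-z\|^2$. The result is

$$\mathcal L(x,v)\ge(1+t)\mathcal L(p,w)+G_t(p)+t\rho^\top(z-w).$$

Finally, $|\rho^\top(z-w)|\le\|\rho\|^2/\mu+\frac\mu4\|z-w\|^2\le\|\rho\|^2/\mu+\frac12\mathcal L(p,w)$, and $t\le1$. ∎

**Lemma 6.3 (The subroutine).** If Solve$(t)$ returns $p$, then $\partial S_t(p)$ contains a vector of norm at most $\nu$. If it fails, then $G(t)>4\gamma$.

**Proof.** Let $\iota$ be the convex indicator function of the unit ball around $y_t$. The optimality condition for $p^J$ says that $\rho\in\partial(S_t+\iota)(p^J)$. A returned point lies in the interior of the ball, which proves the first claim.

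Now suppose $G(t)\le4\gamma$, so that $G(t)\le\lambda/8$. Since $G(t)\ge V(x,p_t)+\frac\lambda2\|p_t-y_t\|^2$, we have $\mathsf h^2(x,p_t)\le\lambda/8$ and $\|p_t-y_t\|\le\frac12$. Put $M=H(x)+\lambda I$. Lemma 6.1(a,b), applied in both directions, and $2e^3<41$ give

$$M/41\preceq\nabla^2f(p)\preceq41M\qquad\text{whenever }\|p-y_t\|\le1 .$$

Consider the last run of the call, during which $B$ is not updated. By Lemma 6.1(a), each measurement $\chi$ is within a factor $e^{2/3}<2$ of $u^\top Mu$. Let $\bar M$ be the average of $\nabla^2f$ on $[p^j,p^{j+1}]$, so that $Bu_j'=\bar Mu_j$. Since $\beta=16\cdot2\cdot41$, both $u=u_j$ and $u=u_j'$ satisfy

$$\beta^{-1}\|u\|_B^2\le u^\top\bar Mu\le\beta\|u\|_B^2 .$$

Hence $\|u_j'\|_B^2=u_j'^\top\bar Mu_j\le\beta\|u_j'\|_B\|u_j\|_B$, and

$$\|u_j-\beta^{-3}u_j'\|_B^2=\|u_j\|_B^2-2\beta^{-3}u_j^\top\bar Mu_j+\beta^{-6}\|u_j'\|_B^2\le(1-\beta^{-4})\|u_j\|_B^2 .$$

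Proximal maps are nonexpansive in the norm that defines them, so $\|u_{j+1}\|_B\le\|u_j-\beta^{-3}u_j'\|_B$. Using $\|u_0\|\le1$ and $\|B\|\le\lambda+4$, we obtain

$$\|\rho\|\le(\lambda+4)\beta^3(1-\beta^{-4})^{J/2}\le\nu .$$

The function $S_t+\iota$ is $\lambda$-strongly convex with minimizer $p_t$, so $\|p^J-p_t\|\le\nu/\lambda<\frac12$. The call therefore returns $p^J$. ∎

**Lemma 6.4 (Bisection).** If $\mathcal L(x,v)\le2\Delta$, then Step 2 makes $O(\Lambda)$ calls to Solve.

**Proof.** Write $w_t=w_t(p_t)$. By Lemma 6.2 and $2\Delta\le8\mu\kappa^2$, the points $x,v,p_t,w_t$ lie within $4\kappa$ of $z_\mu$. On the ball of radius $5\kappa$ around $z_\mu$, the function $(p,w)\mapsto V(x,p)+\frac\mu2\|w-v\|^2$ is $9\kappa$-Lipschitz in each argument, because $\nabla_pV(x,p)=H(p)(p-x)$.

The function $S_t$ is $\mu(1+t)/t^2$-strongly convex. A returned point $p$ therefore satisfies

$$\|p-p_t\|\le\|w_t(p)-w_t\|\le\nu/\mu\le\kappa,$$

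so $|G_t(p)-G(t)|\le18\kappa\nu/\mu=\gamma$. Set $G(0)=0$. By Lemma 6.3, the bisection maintains an interval $[t_-,t_+]$ with $G(t_-)<3\gamma$ and $G(t_+)>4\gamma$.

It remains to show that $G$ is Lipschitz. The vector $a_t=\frac\mu t(v-w_t)$ belongs to $\nabla F(p_t)+\partial\phi(w_t)$, so $\|a_t\|\le2+5\kappa\le6\kappa$. In particular, $w_t\to v$ and $G(t)\to0$ as $t\downarrow0$. Monotonicity of $w\mapsto\nabla F(\frac{x+tw}{1+t})+\partial\phi(w)$ gives

$$(a_t-a_{t'}-e)^\top(w_t-w_{t'})\ge0,\qquad e=\nabla F\Big(\frac{x+tw_{t'}}{1+t}\Big)-\nabla F(p_{t'}),$$

where $\|e\|\le8\kappa|t-t'|$. Take the inner product of $w_t-w_{t'}$ with the identity

$$\mu(w_t-w_{t'})=-t(a_t-a_{t'}-e)-te+(t'-t)a_{t'} .$$

This yields $\mu\|w_t-w_{t'}\|\le14\kappa|t-t'|$. Also $\|p_t-p_{t'}\|\le\|w_t-w_{t'}\|+8\kappa|t-t'|$. Thus $G$ is $O(\kappa^2/\mu)$-Lipschitz on $[0,\bar t]$, and $t_+-t_-=\Omega(\mu\gamma/\kappa^2)$ throughout. The ranges of $\mu$ and $\Delta$ then allow only $O(\Lambda)$ halvings. ∎

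**Lemma 6.5 (Number of updates).** During a round, $B$ is updated $O(\Lambda^2/\bar t)$ times.

**Proof.** Consider the checkpoints $x_0,\dots,x_m$ recorded up to any given moment. Then $m\le K-1\le2\Delta/\gamma$, and $x_0$ is the input. If $k\ge1$ and $2^j$ divides $k$, then Step 1 rejected the midpoint of $x_{k-2^j}$ and $x_k$. By Lemma 6.1(c) and convexity of $\phi$,

$$\mathsf h^2(x_{k-2^j},x_k)\le\Phi_\mu(x_{k-2^j})+\Phi_\mu(x_k)-2\Phi_\mu\Big(\frac{x_{k-2^j}+x_k}2\Big)\le\Phi_\mu(x_{k-2^j})-\Phi_\mu(x_k)+2\gamma .$$

For each $j$, these bounds telescope to at most $\Delta+2\gamma m\le5\Delta$. Proposition 5.1 gives vectors $\tilde q^k$ within a factor 2 of $q(x_k)$ such that

$$\sum_k\|\tilde q^k-\tilde q^{k-1}\|_1=O(\Lambda^2\Delta).\tag{6.6}$$

If $m=0$, simply take $\tilde q^0=q(x_0)$. The matrix $M_k=\Sigma(\tilde q^k)+\lambda I$ is within a factor 4 of $H(x_k)+\lambda I$, and its eigenvalues lie in $[\lambda,\lambda+4]$. While $x_k$ is the current checkpoint, use the potential

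$$\Upsilon=\operatorname{tr}(M_kB^{-1})-\log\det(\lambda B^{-1})-d .$$

In an eigenbasis of $B^{-1}$, with eigenvalues $\omega_i$, it equals $\sum_i(c_i\omega_i-\log(\lambda\omega_i)-1)$, where $c_i\in[\lambda,\lambda+4]$ are the diagonal entries of $M_k$. Each term is nonnegative, is convex in $\omega_i$, and is minimized at $1/c_i$. So $\Upsilon\ge0$, and clipping does not increase it. Initially $\Upsilon=\operatorname{tr}H(x_0)/\lambda\le1/\lambda$.

A rank-one update changes $\Upsilon$ by $sa-\log(1+s)$, where $a=u^\top M_ku/\|u\|_B^2$. The measurement $\chi$ is within a factor 8 of $u^\top M_ku$. Hence $a>2$ when $s=-\frac12$, and $a<\frac12$ when $s=1$. In both cases $\Upsilon$ falls by at least $1/6$.

Since $B^{-1}\preceq I/\lambda$ and $\|\tilde q^k\|_1\le2$, passing from $M_{k-1}$ to $M_k$ raises $\Upsilon$ by at most

$$\frac2\lambda\sum_{i,j}\big|\tilde q_i^k\tilde q_j^k-\tilde q_i^{k-1}\tilde q_j^{k-1}\big|\le\frac8\lambda\|\tilde q^k-\tilde q^{k-1}\|_1 .$$

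By (6.6), there are $O((1+\Lambda^2\Delta)/\lambda)$ updates. The claim follows from $\lambda=\bar t(1+\Delta)$. ∎

**Proof of Proposition 5.2.** Initially $\mathcal L\le2\Delta$, by strong convexity. We claim that each repetition replaces $\mathcal L$ by a value

$$\mathcal L^+\le\max\{\mathcal L-\gamma,\ \Delta/4\}.$$

This is immediate for a move in Step 1. For a move in Step 3, Lemmas 6.2 and 6.3 and $\nu^2\le\mu\gamma$ give

$$(1+t/2)\mathcal L^+\le\mathcal L-G_t(p)+\gamma .$$

The claim follows if $G_t(p)\ge2\gamma$. Otherwise $t=\bar t$, and $\mathcal L^+\ge\Delta/4$ implies $\bar t\mathcal L^+/2\ge4\gamma$, which again proves it. Thus $\mathcal L\le2\Delta$ throughout, and $\mathcal L\le\Delta/4$ after $K$ repetitions.

We have $K=O(1/\bar t)$, $\log K=O(\Lambda)$ and $J=O(\Lambda)$. Step 1 costs $O(\Lambda)$ queries per repetition. By Lemmas 6.4 and 6.5, the round has $O(K\Lambda)$ calls to Solve and $O(\Lambda^2/\bar t)$ restarts. Each run costs $O(J)$ queries, so the total is $O(\Lambda^3/\bar t)$. ∎

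**Proof of Theorem 5.2.** We first maintain a point $x$ with $\Phi_\mu(x)-\min\Phi_\mu\le\mu\kappa^2$. This holds for $\mu=1$ and $x=0$, because $\Phi_0$ is 2-Lipschitz and $2\kappa\le\kappa^2$. Since $\|z_{\mu/2}\|\le\kappa$, replacing $\mu$ by $\mu/2$ raises the gap by at most $\mu\kappa^2/4$. One round with $\Delta=4\mu\kappa^2$, for the new value of $\mu$, restores the invariant.

Stop halving as soon as $\mu\le\varepsilon/(2\kappa^2)$. Then run rounds with $\Delta=\mu\kappa^2,\mu\kappa^2/4,\dots$ until the bound on the gap is at most $\mu\varepsilon^2/(32\kappa^2)$, and call the result $z$. There are $O(\Lambda)$ rounds in total, and each has

$$\bar t^{-3}=\frac{1+\Delta}{\mu}\le\frac{4\kappa^2}\varepsilon+4\kappa^2\le\frac{8\kappa^2}\varepsilon .$$

Proposition 5.2 gives the stated number of queries.

It remains to check the accuracy. By optimality of $z_\mu$, the point $\nabla F(z_\mu)+\mu z_\mu$ lies in $E$ and minimizes $m\mapsto z_\mu^\top m$ there. Hence

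$$\operatorname{dist}(\nabla F(z_\mu),E)\le\mu\kappa\le\frac{\varepsilon}{2\kappa},\qquad\mathsf D(q(z_\mu))=-\Phi_0(z_\mu)-\mu\|z_\mu\|^2\le\mathsf D^\star .$$

By (3.2), we also have $\mathsf D(q(z_\mu))\ge\mathsf D^\star-\varepsilon/2$.

Strong convexity gives $\|z-z_\mu\|\le\varepsilon/(4\kappa)$. The map $\nabla F$ is 1-Lipschitz, so the infeasibility of $q(z)$ is at most $\varepsilon/\kappa$. The gradient of $z'\mapsto\mathsf D(q(z'))$ is $H(z')z'$, which has norm at most $2\kappa$ on $[z,z_\mu]$. Therefore $|\mathsf D(q(z))-\mathsf D^\star|\le\varepsilon$. ∎
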